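# The evolution of upstream reciprocity when individuals cannot see their own reputation

Claude

*Autonomous unpublished manuscript*

## Abstract

People who have been helped tend to help someone else. Such upstream reciprocity is hard to explain in a large well-mixed population, where a favor passed on never comes back. Here we show that it can be selected because help received tells an individual that they still have a good reputation to protect. We study the giving game in an infinite well-mixed population. Reputations are binary, are known to everyone except their bearer, and are assigned by norms that never observe help received. Strategies may have unlimited memory. Under an explicit class of mild norms, and in every constant social environment, any strategy that gives help while ignoring help received is outperformed by a grateful version of itself. Every best reply then helps only after having been helped. For every benefit-to-cost ratio above one, we give a blacklist norm in this class under which a three-state pay-it-forward rule sustains almost full cooperation and resists all sufficiently rare mutants. This last result assumes small errors, with implementation errors not too frequent relative to assessment errors. Under these conditions, neither upstream nor downstream reciprocity alone sustains any cooperation in equilibrium, whereas their integration sustains almost full cooperation.

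# Introduction

Reciprocity is a central explanation of costly help among unrelated individuals (1). When partners do not meet again, it has to be indirect, and it can then run in two directions (2). In downstream reciprocity, B helps C and is later helped by A. In upstream reciprocity, or paying it forward, B is helped by A and then helps C.

The theory of downstream reciprocity is well developed. Helping protects a reputation, and the norms that make this stable have been characterized (3-6). Upstream reciprocity is well documented empirically (7,8), but its benefit to the actor is unclear. It can evolve in small groups (9-11), with assortment (12), or together with direct or spatial reciprocity (13). It weakens rapidly as a well-mixed population grows, and it is rarely favored when other forms of reciprocity are available (14).

Sasaki, Uchida, Okada and Yamamoto (15) proposed that upstream reciprocity survives by being integrated with downstream reciprocity. Their reciprocator helps if it has just been helped or if the recipient is good. Among three competing strategies, it coexists stably with defectors under a norm that specifically rewards forwarding. They note that this state can be invaded by pure upstream reciprocators. Later work excludes further mutants with norms that deem good only those who behave like the integrated reciprocator (16,17). Another study finds coexistence of separate upstream and downstream types, on networks or with prescribed levels of reputation and gratitude (18). A basic question remains. Can selection favor paying it forward in an unstructured population, against all alternatives, when the norm does not even know who has been helped?

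Here, we show that it can. Gossip usually takes place behind its subject's back, so we assume that individuals are not told their own reputation. The treatment they receive is then evidence about it. Someone who has just been helped probably has a good name to lose by refusing. Someone who has repeatedly been passed over probably does not. We prove that, under a class of mild norms, this makes upstream reciprocity necessary for cooperation (Theorems 2 and 3). For every benefit-to-cost ratio above one and suitably small errors, we then construct an almost fully cooperative population of this kind that no sufficiently rare mutant can invade (Theorem 4).

Several ingredients have precedents. Conditioning on one's own known reputation is standard (4,19), and records under which offenders have little left to lose are studied in (20,21). Inferring a hidden state from the way one is treated underlies contagious and belief-based equilibria of repeated games (22,23) and models of hidden consumer scores (24). In psychology, sociometer theory holds that people monitor their standing through cues of acceptance (25). Our proofs use standard methods for partially observed decision processes (26,27). What is new, to our knowledge, is that these ingredients yield the selection, necessity and evolutionary stability of upstream reciprocity in an infinite well-mixed population.

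## Results

**The setup.** We use the giving game of (15) in an infinite population. In each round, every player is the donor to one random individual and, simultaneously, the recipient of another, independently drawn. Helping costs the donor $c$ and gives the recipient $b$, with $b>c>0$. An intended action is reversed with probability $\epsilon\in(0,1/2)$.

Every player has an image, good (G) or bad (B), and starts good. Consider a player with image $i$ who meets a recipient with image $j$ and takes action $a$, where $a=1$ is help and $a=0$ is refusal. This player is good in the next round with probability $R(i,j,a)\in(0,1)$. The function $R$ is the norm (4,5). It does not depend on whether the player has received help.

Donors see the recipient's image but not their own. They remember the images of past recipients, their own realized actions, and whether they were helped in each past round. A *strategy* is any rule, possibly random, that turns this history and the current recipient's image into an intention. It is *purely downstream* if it makes no use of help received. This class includes unconditional cooperators, unconditional defectors, and discriminators, who help exactly the good.

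The population affects a player only through the *environment* $(g,u_G,u_B)$. Here $g$ is the fraction of good players, and $u_i\in[\epsilon,1-\epsilon]$ is the probability that a recipient with image $i$ is helped. A single player cannot change the environment, so no forwarded favor ever returns.

Let $\Pi_T(S)$ be the expected total payoff of strategy $S$ over $T$ rounds. As in (15), selection acts on the long-run payoff per round. We call $S$ a *best reply* to an environment if $\liminf\Pi_T(S)/T\ge\limsup\Pi_T(S')/T$ for every strategy $S'$. An event has *frequency zero* if its expected number of occurrences in $T$ rounds is $o(T)$. All proofs are in Materials and Methods.

**When paying it forward has no advantage.** We call a norm *additive* if $R(i,j,1)-R(i,j,0)$ does not depend on $i$. Scoring, simple standing, stern judging and staying are all additive.

**Theorem 1.** *Suppose that the norm is additive, or that players are told their own image. Consider a stationary population using a finite-memory strategy $S$. There is a strategy $S'$ that ignores help received such that every mixture of $S$ and $S'$ has a stationary state with the same environment, in which both earn the same payoff.*

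In these familiar settings, any response to help received can be lost by neutral drift. We therefore turn to hidden images and non-additive norms.

**Mild norms select for gratitude.** A norm is *monotone* if neither a good image nor helping is ever a handicap:

$$R(G,j,a)\ge R(B,j,a),\qquad R(i,j,1)\ge R(i,j,0).$$

For a monotone norm, define

$$
\begin{aligned}
q&=\max_{i,j}\left[1-\frac{R(i,j,0)}{R(i,j,1)}\right], & r&=\max_{j,a}R(B,j,a),\\
\gamma&=1-\max_{j,a}\,[R(G,j,a)-R(B,j,a)], & \mu&=1-\max_{i,j,a}R(i,j,a).
\end{aligned}\tag{1}
$$

Thus $q$ measures the damage done by a single refusal, and $r$ is the highest rate of forgiveness. We call a monotone norm *mild* if

$$2bqr<c\gamma. \tag{2}$$

Our main example is the *blacklist norm* (Table 1**a**). A bad image fades with probability $r$ per round. A good player is falsely listed as bad with probability $\mu$, where $r+\mu<1$. A refusal to help a good recipient is reported with probability $q$, and a reported donor is bad in the next round. These parameters agree with Eq. (1), and $\gamma=r+\mu$. The blacklist norm is therefore mild whenever $2bq\le c$.

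More generally, suppose that only refusals are reported, each with probability less than $c/(2b+c)$, and that without a report the new image depends only on the old one. Then every monotone norm is mild, because $\gamma\ge(1-q)r$.

Fix an integer $n$ with $(1-r)^n\le\mu r^2$. We call a round $t\ge n+2$ *dry* for a player who received no help in any of the preceding $n$ rounds. Let $H_T(S)$ be the expected number of rounds up to $T$ in which $S$ intends to help.

**Theorem 2.** *Let the norm be mild. Every purely downstream strategy $S$ has a grateful version $S^+$, which follows a simulated copy of $S$ but intends to refuse in dry rounds. In every constant environment, and for every $T$,*

$$\Pi_T(S^+)-\Pi_T(S)\ge\kappa_0\,[H_T(S)-n-1],\qquad \kappa_0=(1-2\epsilon)\,\epsilon^n\left(c-\frac{2bqr}{\gamma}\right)>0. \tag{3}$$

The same $S^+$ works in all environments, so the theorem does not assume that the population is near an evolutionary equilibrium. Consider the replicator dynamics (28) on any finite set of finite-memory strategies in which $S$ and $S^+$ are both present. As usual, payoffs are evaluated at a stationary state of the image dynamics. Write $x_S$ for the frequency of $S$, $h_S$ for its rate of intended help, and $y=x_S/x_{S^+}$. Eq. (3) gives $\dot y\le-\kappa_0h_Sy$. Since $x_S\le y$,

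$$\int_0^\infty x_S\,h_S\,d\tau\le \frac{y(0)}{\kappa_0}.$$

The total help that $S$ intends over all of evolutionary time is finite, whatever the other strategies do.

**Optimal behavior is upstream reciprocity.** Let $p_t$ be the probability that a player is good in round $t$, given the player's history. If the norm is monotone and $u_G>u_B$, then $p_t$ is nondecreasing in each past receipt of help, with the rest of the history held fixed. It can be read as a level of gratitude.

**Theorem 3.** *Let the norm be mild and the environment constant. Best replies exist and have the following properties.*

1. *For every best reply, intended help in dry rounds has frequency zero. If $u_G\le u_B$, all intended help has frequency zero.*
2. *If the norm is a blacklist norm and $u_G>u_B$, there is a threshold $p^*$ such that helping exactly when the recipient is good and $p_t>p^*$ is a best reply. For every best reply and every $\delta>0$, departures from this rule in rounds with $|p_t-p^*|\ge\delta$ have frequency zero.*

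Call a population an *equilibrium* if its environment is constant and every strategy present is a best reply. By Theorems 2 and 3, an equilibrium under a mild norm can have a positive rate of intended help only if it uses both types of indirect reciprocity. Good recipients must be favored, and donors must make their help conditional on having been helped. This covers polymorphic populations and every $\epsilon\in(0,1/2)$.

**Grateful reciprocators resist all mutants.** It remains to show that a mild norm can sustain cooperation. The *grateful reciprocator* $Z^*$ keeps a counter $k\in\{0,1,2\}$, initially 2 (Table 1**b,c**).

- It intends to help if and only if the recipient is good and $k\ge1$.
- After a round in which it was helped, it sets $k=2$. If it also refused a good recipient in that round, it sets $k=1$ instead.
- After a round in which it was not helped, it lowers $k$ by one, stopping at 0.

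After the first two rounds, every gift that $Z^*$ intends passes on help received in one of the two preceding rounds.

For any strategy $S$, the counter can be computed from that player's own history. Let $N_T(S)$ be the expected number of rounds up to $T$ in which the intention of $S$ differs from what $Z^*$ would intend after the same history.

**Theorem 4.** *Let $b>c>0$, and take a blacklist norm with*

$$0<q<1,\qquad bq(2-q)\le c,\qquad 0<r\le\left(\frac bc-1\right)q^2. \tag{4}$$

*There are constants $\mu_0,\kappa>0$, depending only on $b,c,q,r$, such that the following holds for $0<\mu<\mu_0$ and $0<\epsilon\le\mu^{2/3}$. Suppose that a fraction at least $1-\mu^2$ of the population uses $Z^*$, and that the rest use arbitrary strategies. Then:*

1. *In every round, the rate of helping is $1-O(\mu+\epsilon)$.*
2. *There is a constant $C$ such that, for every strategy $S$ and every $T$,*

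$$\Pi_T(S)\le\Pi_T(Z^*)-\kappa N_T(S)+C. \tag{5}$$

Any mutant that behaves differently from $Z^*$ with positive frequency therefore earns strictly less per round. This includes defectors, unconditional cooperators, pure upstream and pure downstream reciprocators, and strategies of unlimited memory. Different mutants may enter together, and the environment they create need not be constant. The theorem also holds if each of the eight entries of the norm is changed by at most $\mu^2$.

For every $b/c>1$, we can choose $q\le c/(2b)$ and $r\le(b/c-1)q^2$. With errors as in Theorem 4, Theorems 2-4 then apply together. At $b/c=5$, the value used in (15), one such choice is $q=0.1$ and $r=0.04$.

The next result shows that the bound on $q$ in Eq. (4) marks where ordinary discriminators become stable.

**Proposition 5.** *Take a blacklist norm with $bq(2-q)>c$ and sufficiently small $r>0$. Then the conclusions of Theorem 4 hold, under the same conditions on errors and mutants, with the discriminator in place of $Z^*$.*

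Taking $q$ small shows that the constant 2 in Eq. (2) cannot be replaced by any smaller constant.

## Discussion

The usual objection to upstream reciprocity is that past help is irrelevant to future payoffs. This objection fails once one's own reputation is uncertain. Under a blacklist norm, a good player who refuses risks a long exclusion, whereas a bad player risks only a short extension of it. Help received indicates which of these situations the player is in.

Our results support the thesis of (15) that the two types of indirect reciprocity belong together, but they favor a different combination. The reciprocator of (15) helps if it was helped *or* the recipient is good. The grateful reciprocator requires both.

The difference matters for stability. Consider a stationary population consisting only of the former type, with helping rate $u$. Whatever the norm, $u_G\ge u_B=\epsilon+(1-2\epsilon)u$, so a defector earns at least $bu_B-c\epsilon$. The residents earn $(b-c)u$, and they resist defectors only if $b\epsilon(2u-1)\ge c(u-\epsilon)$. Since $\epsilon<u\le1-\epsilon$, this requires $b/c\ge1/\epsilon$. With a suitable norm and small errors, the grateful reciprocator needs only $b/c>1$.

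The mechanism suggests two experimental tests. First, the effect of help received on later giving should weaken when participants are shown their own reputation. Second, it should be stronger when reputations are lost through occasional complaints and regained with time than when they are reset by the latest action. The finding that social exclusion reduces prosocial behavior (29) agrees in direction with the model, although it does not test the mechanism.

The results have limits. We prove necessity only for mild norms with binary images, and richer records may make gratitude dispensable. Theorem 4 concerns small errors and rare mutants, and it takes the norm as given. Universal defection remains an equilibrium, so we do not explain how cooperation first appears. The stable rule also forwards help only to good recipients. Private assessment and partial knowledge of one's own image are natural next steps.

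## Materials and Methods

**Beliefs.** Write $i_t$, $j_t$ and $a_t$ for the player's image, the recipient's image and the realized action in round $t$. Let $s_t=1$ if the player is helped in that round, and $s_t=0$ otherwise. Put

$$\Delta=u_G-u_B,\qquad u(p)=u_B+\Delta p,\qquad R_{ja}(p)=pR(G,j,a)+(1-p)R(B,j,a).$$

Given the player's history, $j_t$ and $a_t$ carry no further information about $i_t$. Bayes' rule therefore gives

$$p_{t+1}=R_{j_ta_t}\!\left(p_t^{[s_t]}\right),\qquad p^{[1]}=\frac{pu_G}{u(p)},\qquad p^{[0]}=\frac{p(1-u_G)}{1-u(p)}. \tag{6}$$

For a monotone norm, Eq. (1) implies that $p_t\le1-\mu$ for $t\ge2$, and that

$$R_{ja}(p)\le r+(1-r)p,\qquad 0\le R_{j1}(p)-R_{j0}(p)\le q\,[r+(1-r)p]. \tag{7}$$

Let $\omega_t=p_t/(1-p_t)$ be the odds of being good. After a round without help, Eqs. (6,7) yield

$$\omega_{t+1}\le\frac{\ell\,\omega_t+r}{1-r},\qquad \ell=\frac{1-u_G}{1-u_B}. \tag{8}$$

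These formulas also hold in a changing environment, using its values in round $t$.

**Lemma.** *For a monotone norm and a constant environment with $\Delta>0$, every dry round $t$ satisfies $\Delta\,[r+(1-r)p_t]\le2r$.*

*Proof.* This is immediate if $\Delta\le2r$, so assume $\Delta>2r$. We have $\ell\le1-\Delta$. The map $\omega\mapsto[(1-\Delta)\omega+r]/(1-r)$ has slope at most $1-r$ and fixed point $r/(\Delta-r)$. Applying it $n$ times, starting from $\omega_{t-n}\le1/\mu$, gives

$$\omega_t\le\frac r{\Delta-r}+\frac{(1-r)^n}{\mu}\le\frac r{\Delta-r}+r^2.$$

The function $\omega/(1+\omega)$ is increasing with slope at most 1, so $p_t\le r/\Delta+r^2$. Hence

$$\Delta[r+(1-r)p_t]\le r+(1-r)(r+r^2)\le2r.\qquad∎$$

**Proof of Theorem 1.** We use the classical replacement of a strategy by a memoryless one with the same action frequencies (30). In the stationary state, $i$ and $j$ are independent, and each is good with probability $g$.

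If players know their image, let $S'$ intend to help with the stationary probability that $S$ does so given $(i,j)$. Suppose that a fraction $g$ of the $S'$-players is good. Then $(i,j,a)$ has the same distribution under both strategies, so this fraction is stationary.

If the norm is additive, write $R(i,j,a)=R(i,j,0)+a\beta(j)$. Let $S'$ intend to help with the stationary probability that $S$ does so given $j$. With a good fraction $g$, the distributions of $(i,j)$ and of $(j,a)$ are the same under both strategies. They determine the mean of $R(i,j,a)$, so the fraction is again stationary.

In either case, both strategies have the same distribution of images and help each kind of recipient at the same rate. Every mixture therefore has the same environment and equal payoffs. ∎

**Proof of Theorem 2.** The strategy $S^+$ runs a copy of $S$. It supplies the copy with the true recipient images and with simulated actions $\tilde a_t$.

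Call a round an *override* if it is dry and the copy intends to help. Outside overrides, $S^+$ adopts the copy's intention and sets $\tilde a_t=a_t$. In an override, it intends to refuse. If it then helps by mistake, it sets $\tilde a_t=1$. Otherwise it sets $\tilde a_t=1$ with probability $(1-2\epsilon)/(1-\epsilon)$, and $\tilde a_t=0$ with the remaining probability. In an override, therefore, $a_t\le\tilde a_t$, the probability of $\tilde a_t=1$ is $1-\epsilon$, and the probability of $a_t\ne\tilde a_t$ is $1-2\epsilon$.

Generate the help received from independent uniform variables $U_t$, with $s_t=1$ exactly when $U_t<u_{i_t}$. Conditional on the past and on all these variables, each step of the simulation has the distribution prescribed by $S$. The simulation thus has the distribution of true play by $S$ and is independent of $(U_t)$.

The event $U_{t-n},\dots,U_{t-1}>1-\epsilon$ has probability $\epsilon^n$, and it makes any round $t\ge n+2$ dry. Consequently,

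$$\sum_{t\le T}\Pr(a_t\ne\tilde a_t)\ge(1-2\epsilon)\,\epsilon^n\,[H_T(S)-n-1]. \tag{9}$$

Let $F_t$ be the simulated history before round $t$. Let $J_t(i,F_t)$ be the expected payoff in rounds $t,\dots,T$ of an $S$-player with image $i$ and history $F_t$. Put $D_t=J_t(G,F_t)-J_t(B,F_t)$, with $J_{T+1}=0$. The actions of $S$ do not depend on its image, so

$$D_t=b\Delta+E\big[\{R(G,j_t,\tilde a_t)-R(B,j_t,\tilde a_t)\}D_{t+1}\mid F_t\big].$$

The factor in braces lies in $[0,1-\gamma]$. By backward induction, $D_t\le0$ if $\Delta\le0$, and $0\le D_t\le b\Delta/\gamma$ if $\Delta>0$.

Now sum $E[bs_t-ca_t+J_{t+1}(i_{t+1},F_{t+1})-J_t(i_t,F_t)]$ along the play of $S^+$. Each term would vanish if the cost and the image update were determined by $\tilde a_t$. Therefore

$$\Pi_T(S^+)-\Pi_T(S)=\sum_{t\le T}E\Big[\mathbf 1_{a_t\ne\tilde a_t}\big(c-\{R_{j_t1}(p_t)-R_{j_t0}(p_t)\}D_{t+1}\big)\Big]. \tag{10}$$

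Here we have averaged over $i_t$, using the fact that the simulation adds no information about it.

If $\Delta\le0$, the expression in parentheses is at least $c$. If $\Delta>0$, it is at least $c-2bqr/\gamma$ in every dry round, by Eq. (7) and the Lemma. Eqs. (9,10) now give Eq. (3). ∎

**Proof of Theorem 3.** Suppose first that $\Delta\le0$. By monotonicity, always intending to refuse minimizes the probability of being good in every round. It therefore maximizes the expected help received. Any strategy $S$ earns at least $c(1-2\epsilon)H_T(S)$ less, which settles this case.

Now let $\Delta>0$. For a function $W$ on $[0,1]$, define

$$\Phi W(p)=u(p)\,W(p^{[1]})+[1-u(p)]\,W(p^{[0]}).$$

This positive linear operator fixes affine functions. It preserves convexity, because each term is the perspective of $W$ composed with an affine map. It preserves nondecreasing functions, because $u(p)$, $p^{[1]}$ and $p^{[0]}$ increase with $p$, and $p^{[1]}\ge p^{[0]}$. It therefore preserves upper and lower bounds on slopes.

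Put $Q_{ja}=-ca+\Phi(V\circ R_{ja})$, $g_G=g$ and $g_B=1-g$, and define

$$\mathcal TV(p)=bu(p)+\sum_jg_j\max_{a\in\{0,1\}}\big[(1-\epsilon)Q_{ja}(p)+\epsilon Q_{j,1-a}(p)\big].$$

Let $L=b\Delta/\gamma$. If $V$ is convex with slopes in $[0,L]$, then $\mathcal TV$ is convex with slopes between $b\Delta$ and $b\Delta+(1-\gamma)L=L$.

The convex functions with slopes in $[0,L]$ and $V(0)=0$ form a compact convex set in the uniform norm. The continuous map $V\mapsto\mathcal TV-\mathcal TV(0)$ sends this set into itself. Schauder's theorem gives a convex $V$, with slopes in $[b\Delta,L]$, and a constant $\rho$ such that $\mathcal TV=V+\rho$.

Let $\Gamma_j=\Phi(V\circ R_{j1}-V\circ R_{j0})$. The maximum in $\mathcal T$ selects help if $\Gamma_j(p)>c$ and refusal if $\Gamma_j(p)<c$. Let $I_t$ indicate that the player's intention in round $t$ does not attain this maximum. Telescoping $V(p_t)$ gives, for every strategy,

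$$\Pi_T(S)=\rho T-(1-2\epsilon)\sum_{t\le T}E\big[I_t\,|\Gamma_{j_t}(p_t)-c|\big]+O(1).$$

Hence best replies exist, and they are exactly the strategies for which the sum is $o(T)$.

By Eq. (7), $\Gamma_j(p)\le Lq[r+(1-r)p]$. In dry rounds, the Lemma bounds this by $2bqr/\gamma<c$. This proves part 1.

For a blacklist norm, $\Gamma_B=0$ and $\Gamma_G=\Phi(\psi\circ R_{G1})$, where $\psi(y)=V(y)-V((1-q)y)$. By convexity, almost everywhere,

$$\psi'(y)=V'(y)-(1-q)V'((1-q)y)\ge qV'(y)\ge qb\Delta.$$

So $\Gamma_G$ has slope at least $qb\Delta(1-\mu-r)>0$. Take $p^*$ to be the point where $\Gamma_G=c$, or the appropriate endpoint of $[0,1]$ if there is none. This proves part 2. ∎

**Proof of Theorem 4.** Eq. (4) implies $bq<c$, and hence $r<q(1-q)$. In particular, $r<q$ and $r<1/4$. Put

$$f=(1-q)r,\qquad \theta=\mu+\epsilon.$$

All asymptotic notation refers to $\mu\to0$ with $b,c,q,r$ fixed. It is uniform in $\epsilon\le\mu^{2/3}$, in the mutants, and in the rounds considered. Note that $\theta^2=o(\mu)$. The *state* of a player is the pair of image and counter, written G2, G1, G0, B2, B1 or B0.

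*Step 1: the population.* Let $x$ list the fractions of residents in the five states other than G2. Up to errors $O(\mu^2)$ caused by mutants,

$$g=1-x_{B2}-x_{B1}-x_{B0},\qquad u_B=\epsilon,\qquad 1-u_G=\epsilon+(1-2\epsilon)(x_{G0}+x_{B0}).$$

Up to the same error, the next value of $x$ is a polynomial in $(x,\mu,\epsilon)$. Its expansion, with remainder $O((\|x\|+\theta)^2)$, is

$$
\begin{aligned}
x_{B2}'&=\mu,\\
x_{B1}'&=q\epsilon+(1-r)x_{B2}+qx_{G0},\\
x_{B0}'&=(1-r)x_{B1}+(1-f)x_{B0},\\
x_{G0}'&=rx_{B1}+fx_{B0},\\
x_{G1}'&=(2-q)\epsilon+rx_{B2}+(2-q)x_{G0}+x_{B0}.
\end{aligned}\tag{11}
$$

The variable $x_{G1}$ does not appear on the right. The other four variables follow a substochastic chain in which every state leads to G0, and G0 loses a fraction $1-q$ of its mass. The linear part therefore has spectral radius below 1 and is a contraction in a suitable norm.

Induction from $x=0$ gives $x=O(\theta)$ in every round, which proves part 1. It also follows that, from some round $t_0\ge2$ on, $x$ is within $O(\theta^2)$ of the fixed point of Eq. (11). At that fixed point,

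$$x_{G0}=x_{B1}=\frac{(1-r)\mu+q\epsilon}{1-q},\qquad x_{G0}+x_{B0}=\frac{1-qr}{f}\,x_{B1}.$$

Since $1-qr\ge1-q$, we obtain for $t\ge t_0$

$$1-g=O(\theta),\qquad u_B=\epsilon+O(\mu^2),\qquad (1-o(1))\,\frac{(1-r)\mu+q\epsilon}{f}\le1-u_G=O(\theta). \tag{12}$$

*Step 2: the values of the states.* Let $K_t$ be a resident's transition matrix on the six states in round $t$. Let $\pi_t$ be the vector of its expected payoffs in that round. These are within $o(1)$ of the matrix $K$ and vector $\pi$ obtained for $g=u_G=1$ and $u_B=\epsilon=\mu=0$.

Under $K$, the state G2 is absorbing and can be reached from every state within three rounds. Thus, for small $\mu$, any three consecutive matrices $K_t$ contract total variation distance by a fixed factor.

Let $v_t(z)$ be the sum, over all rounds from $t$ on, of the difference in expected payoff between residents who are in states $z$ and G2 in round $t$. This series converges geometrically, uniformly in $t$ and $\mu$. Hence, for some numbers $\rho_t$,

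$$v_t+\rho_t=\pi_t+K_tv_{t+1},\qquad v_t=v+o(1), \tag{13}$$

where $v+(b-c)=\pi+Kv$ and $v(G2)=0$. The equations for G1, G0, B1 and B0 are

$$
\begin{aligned}
v(G1)&=0,\\
v(G0)&=c+q\,v(B1),\\
v(B1)&=-b+r\,v(G0)+(1-r)\,v(B0),\\
v(B0)&=-(b-c)+f\,v(G0)+(1-f)\,v(B0).
\end{aligned}
$$

They give

$$d:=v(G0)-v(B0)=\frac{b-c}{f},\qquad M:=v(G1)-v(B1)=\frac{1-qr}{1-q}\,d. \tag{14}$$

*Step 3: the counter controls the belief.* Consider any strategy, any history, and any round $t\ge t_0+2$. Recall that $f\le p\le1-\mu$ in all rounds after the first.

If $k_t=2$, then in round $t-1$ the player was helped and did not refuse a good recipient. By Eqs. (6,12),

$$1-p_t\le\mu+\frac{u_B}{fu_G}\le(1+o(1))\left(\mu+\frac\epsilon f\right). \tag{15}$$

If $k_t=1$, there are two cases. In the first, the player was helped in round $t-1$ and refused a good recipient. Then $p_t=1-q-o(1)$.

In the second, $k_{t-1}=2$ and the player was not helped in round $t-1$. By Eq. (12), and Eq. (15) applied to round $t-1$, the posterior odds of having been good are

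$$\ell\,\omega_{t-1}\ge(1-o(1))\,\frac{(1-r)\mu+q\epsilon}{f\mu+\epsilon}\ge q-o(1).$$

The last inequality uses $1-r\ge qf$. A good player stays good with probability at least $(1-q)(1-\mu)$. Combining the cases so far,

$$k_t\ge1\quad\Longrightarrow\quad p_t\ge\frac{q(1-q)}{1+q}-o(1). \tag{16}$$

If $k_t=0$, then the player was not helped in round $t-1$, and $k_{t-1}\le1$. In round $t-2$, the player therefore either refused a good recipient or was not helped. In the first case, $\omega_{t-1}\le1/q$. In the second, Eq. (8), with $\omega_{t-2}\le1/\mu$ and $\ell=O(\theta)$, gives $\omega_{t-1}=O(1+\theta/\mu)$.

In both cases, the posterior odds in round $t-1$ are $O(\theta+\theta^2/\mu)=o(1)$. Thus

$$k_t=0\quad\Longrightarrow\quad p_t\le r+o(1). \tag{17}$$

*Step 4: every decision of $Z^*$ is strictly best.* Define the *gain* as the expected value of $v_{t+1}$ after helping minus that after refusing, given the history and the recipient's image.

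If the recipient is bad, the action affects neither the image nor the counter. The gain is then zero, which is less than $c$.

Suppose that the recipient is good. We compute up to $o(1)$. A good player is helped in the current round. Helping then leads to G2, whereas refusing leads to G1 or B1 with probabilities $1-q$ and $q$. The gain for a good player is therefore $qM$.

A bad player is not helped. Helping raises its probability of becoming good from $f$ to $r$, that is, by $qr$. Its gain is $qrM$ if $k=2$, and $qrd$ if $k\le1$.

If $k_t\ge1$, Eqs. (4,14,16) show that the gain is at least

$$\frac{q(1-q)}{1+q}\,qM=\frac{q^2(b-c)(1-qr)}{r(1-q^2)}\ge c\,\frac{1-qr}{1-q^2}>c,$$

because $r<q$.

If $k_t=0$, Eq. (17) and $qM\ge qrd$ show that the gain is at most

$$r\,qM+(1-r)\,qrd=\frac{q(2-q-r)(b-c)}{(1-q)^2}<c.$$

Here we used that $bq(2-q)\le c$ is equivalent to $q(2-q)(b-c)\le c(1-q)^2$.

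These strict inequalities do not involve $\mu$ or $\epsilon$. A change of intention changes the probability of helping by $1-2\epsilon$. So there is a $\kappa>0$ such that, for all small $\mu$ and all $t\ge t_0+2$, departing from $Z^*$ lowers the conditional expectation of the current payoff plus $v_{t+1}$ by at least $\kappa$.

*Step 5: arbitrary mutants.* Let $z_t$ be the state of a player using any strategy $S$. For $t\ge t_0+2$, Eq. (13) and Step 4 give

$$E[bs_t-ca_t+v_{t+1}(z_{t+1})]\le\rho_t+E[v_t(z_t)]-\kappa\Pr(S\text{ departs from }Z^*\text{ in round }t).$$

Equality holds for $Z^*$. We sum over $t$ and subtract the identity for $Z^*$. The functions $v_t$ are uniformly bounded, and the rounds before $t_0+2$ contribute a bounded amount. This proves Eq. (5).

Finally, changing the entries of the norm by at most $\mu^2$ changes each transition probability and each belief update by $O(\mu^2)$. All the estimates above absorb such a change. ∎

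**Proof of Proposition 5.** Among resident discriminators, the bad fraction $\beta$ satisfies $\beta'\le\mu+\epsilon+(1-f)\beta$. Hence $1-g$, $1-u_G$ and $u_B$ are all $O(\theta)$.

We repeat Step 2 with the two states G and B, and obtain $v(G)-v(B)=b/r$. The gain from helping a bad recipient is zero. Since $p_t\ge f$, the gain from helping a good recipient is, up to $o(1)$,

$$q\,[r+(1-r)p_t]\,\frac br\ge bq\,[1+(1-r)(1-q)].$$

If $bq(2-q)>c$, this exceeds $c$ for sufficiently small $r$. Step 5 then applies unchanged. ∎

# Tables

**a.** Blacklist norm: probability that the donor is good in the next round

| Donor's image | Refused a good recipient | Otherwise |
|---|---|---|
| G | $(1-q)(1-\mu)$ | $1-\mu$ |
| B | $(1-q)r$ | $r$ |

**b.** Action rule of the grateful reciprocator

| Counter | Good recipient | Bad recipient |
|---|---|---|
| $k\ge1$ | help | refuse |
| $k=0$ | refuse | refuse |

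**c.** Counter in the next round

| In the current round | Refused a good recipient | Otherwise |
|---|---|---|
| Was helped | 1 | 2 |
| Was not helped | $\max(k-1,0)$ | $\max(k-1,0)$ |

**Table 1. The blacklist norm and the grateful reciprocator.** Help received enters the player's private counter but not the assessment.
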